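# CONVEX RISK OPTIMIZATION WITH DERIVATIVE SECURITIES: NEAR-MINIMAX NESTED SIMULATION FOR BOUNDED PAYOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much simulation is needed to optimize a portfolio of $K$ securities whose future values are conditional expectations of bounded payoffs. The objective may be any convex, translation-equivariant criterion that is averse to mean-preserving spreads. This class contains mean-variance and all law-invariant convex risk measures. We express the minimax regret with $N$ inner samples, for the worst compact set of long-only portfolios, through the premium that the criterion charges for a fair coin flip. The upper and lower bounds agree up to a factor of order $\log^5(NK)$ and a constant factor in the payoff bound. They hold for every $K\ge2$ when the sampling plan is fixed in advance, and for fully adaptive sampling when $K\ge N$. A single set of simulation outputs attains the upper bound for all criteria at once. The results concern simulation effort, not computing time.

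## 1 INTRODUCTION

Portfolio optimization requires the distribution of a portfolio's value at a future date. When the portfolio holds derivative securities, this value is a conditional expectation that must itself be simulated. For the mean-variance (MV) model of Markowitz (1952), Wang et al. (2023) showed that the extra layer of simulation is cheap. Building on Goda (2017), they estimated the covariance matrix without bias, and at the canonical Monte Carlo rate, from two inner samples per scenario. Variance, however, describes the skewed losses of derivatives poorly, and investors often prefer criteria such as conditional value-at-risk (CVaR); see Rockafellar and Uryasev (2000) and Alexander et al. (2006). This raises the question of what other criteria cost, and which feature of an investor's preferences sets the cost.

Much of the literature treats one fixed portfolio. Gordy and Juneja (2010) analyzed standard nested simulation, Broadie et al. (2011) allocated inner samples sequentially, and Bujok et al. (2015) and Giles and Haji-Ali (2019) developed multilevel estimators. Liang et al. (2026) attained the canonical rate for CVaR under regularity conditions. Wang et al. (2022) and Nguyen (2026) found minimax costs for particular functionals of a scalar conditional mean. The latter resolves iterated logarithms and describes related work of Dewasurendra on convex functions and weighted quantiles.

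For optimization, Hu, Chen, and He (2020) bounded the cost of sample average approximation of a nested expected loss by order $\varepsilon^{-4}$, or $\varepsilon^{-3}$ for smooth losses. Hu, Zhang, et al. (2020) proved lower bounds for methods that access a biased gradient oracle. Multilevel methods bring the cost near $\varepsilon^{-2}$ for smooth convex problems (Hu et al. 2021) and for Lipschitz losses in fixed dimension (Şen et al. 2026). These results do not determine the best rate for a given criterion as a joint function of the budget and the number of securities.

In this paper we determine that rate for bounded payoffs and every convex, translation-equivariant, risk-averse criterion. Let $\pi(r,p)$ be the largest premium that the criterion charges for a fair bet of size $r$ placed on an event of probability $p$. For the worst compact feasible set, the minimax regret is

$$
\frac1{\sqrt N}+\sup_{0<r,p\le1}\ \pi(r,p)\,\min\left\{1,\sqrt{\frac{K}{Npr^2}},\sqrt{\frac1{Npr^4}}\right\},
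$$

up to logarithms and a constant factor in the payoff bound. This holds for all $K\ge2$ when sampling is planned in advance, and for adaptive sampling when $K\ge N$. For $K\ge\sqrt N$, the second term is essentially *the largest premium for a coin flip whose fourth moment is $1/N$*. Simulation cost is therefore governed by the risk premium of Pratt (1964). In particular, the distinction between first-order and second-order risk aversion (Segal and Spivak 1990) appears as a difference in convergence rates. For $K$ polynomial in $N$ and at least $\sqrt N$, MV has regret near $N^{-1/2}$, while no coherent risk measure other than the mean can beat $N^{-1/4}$, even with adaptive sampling.

Our method extends the two-sample product of Wang et al. (2023) to products of every dyadic order. It also borrows multilevel telescoping, the fitting of binomial mixtures (Tian et al. 2017), and Maurey's random-index argument (Pisier 1981). A change of regime at $K=\sqrt N$ is familiar from convex aggregation in regression (Tsybakov 2003). The main new ingredient is Proposition 3, which bounds the difference in risk between two statistically close loss distributions by premia for coin flips.

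Section 2 sets up the problem. Section 3 presents the method and the minimax bounds, and Section 4 discusses implementation. Section 5 works out examples, and Section 6 concludes. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

Let $X$ denote the risk factors at the horizon and let $\mathbf Y\in[0,b]^K$ collect the discounted losses of $K$ securities. Nothing else is assumed about the law of $(X,\mathbf Y)$, which we call the model. A portfolio $\mathbf z$ in the simplex $\Delta=\{\mathbf z\ge0:\mathbf z^\top\mathbf 1_K=1\}$ has horizon loss

$$
L_{\mathbf z}=\mathrm E[\mathbf z^\top\mathbf Y\mid X],
$$

whose law is denoted by $P_{\mathbf z}$. The investor minimizes $\rho(L_{\mathbf z})$ over a nonempty compact set $\mathscr Z\subseteq\Delta$. Write $L\le_{cx}L'$ if $\mathrm Ef(L)\le\mathrm Ef(L')$ for all convex $f$.

**Assumption 1** The criterion $\rho$ is a real-valued convex functional on the bounded random variables of an atomless probability space. It satisfies $\rho(L+t)=\rho(L)+t$ for constants $t$, and $\rho(L)\le\rho(L')$ whenever $L\le_{cx}L'$.

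Such a criterion depends only on the law of its argument, so we also write $\rho(P)$. The assumption covers MV and all law-invariant convex risk measures (Bäuerle and Müller 2006; Jouini et al. 2006). Throughout, $\xi$ is a fair random sign. For $L\in[0,b]$ we have $0\le_{cx}L-\mathrm EL\le_{cx}b\xi$, and hence

$$
\rho(0)\le\rho(L)-\mathrm EL\le\rho(b\xi).\tag{1}
$$

Being convex and locally bounded, $\rho$ is continuous in the supremum norm. By translation, $[0,b]$ may be replaced by any interval of length $b$.

A procedure knows $\rho$, $b$ and $\mathscr Z$. It draws and observes independent scenarios at no cost. At these scenarios it requests at most $N$ conditionally independent copies of $\mathbf Y$ in total, and it then returns $\hat{\mathbf z}\in\mathscr Z$. A procedure is *static* if the inner sample sizes are chosen, possibly at random, before anything is observed. An *adaptive* procedure may base each request on all earlier observations. Define

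$$
\mathrm{Reg}^{\rm st}_b(\mathscr Z)=\inf_{\text{static procedures}}\ \sup_{\text{models}}\ \mathrm E\Big[\rho(P_{\hat{\mathbf z}})-\min_{\mathbf z\in\mathscr Z}\rho(P_{\mathbf z})\Big],
$$

and define $\mathrm{Reg}^{\rm ad}_b(\mathscr Z)\le\mathrm{Reg}^{\rm st}_b(\mathscr Z)$ in the same way. We take $N,K\ge2$ and put $\Lambda=\log(NK)$. The letters $c$ and $C$ denote positive absolute constants; in particular, they do not depend on $\rho$.

For $0<r\le b$ and $0<p\le1$, the *coin-flip premium* is

$$
\pi_b(r,p)=\sup\big\{\rho(L+r\xi\mathbb 1_A)-\rho(L):\ 0\le L\le b,\ \Pr(A)\le p\big\},
$$

where $\xi$ is independent of $(L,\mathbb 1_A)$. Our rate is

$$
\Psi_b=\frac b{\sqrt N}+\sup_{r,p}\,\omega_b(r,p)\pi_b(r,p),\qquad
\omega_b(r,p)=\min\left\{1,\sqrt{\frac{Kb^2}{Npr^2}},\sqrt{\frac{b^4}{Npr^4}}\right\}.\tag{2}
$$

It is nondecreasing in $b$. It takes a simpler form in two cases, as shown in Section A.1.

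**Proposition 1** Let Assumption 1 hold.

(a) Put $\Phi_b=b/\sqrt N+\sup\{\pi_b(r,p):pr^4\le b^4/N\}$. If $K\ge\sqrt N$, then $\Phi_b\le\Psi_b\le64\,\Phi_{5b}$.

(b) Let $\rho$ be positively homogeneous, and put $\chi(p)=\rho(\xi\mathbb 1_A)$ for an event $A$ of probability $p$ independent of $\xi$. Then $\pi_b(r,p)=r\chi(p)$ and

$$
\Psi_b=\frac b{\sqrt N}+b\sup_{0<p\le1}\chi(p)\min\left\{1,\sqrt{\frac K{Np}},\ (Np)^{-1/4}\right\}.
$$

## 3 A SIMULATION METHOD

### 3.1 Unbiased Estimators of Binomial Mixtures

We describe the method for $b=1$. For general $b$, divide the outputs by $b$ and scale the fitted laws back.

Let $M$ be the largest power of two not exceeding $N/(1+\log_2N)$. For each level $m\in\{1,2,4,\dots,M\}$, draw $n_m=M/m$ fresh scenarios. At scenario $i$, draw inner samples $\mathbf Y^{(i,1)},\dots,\mathbf Y^{(i,m)}$. This static plan costs at most $N$ and depends on neither $\rho$ nor $\mathscr Z$.

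For a law $P$ on $[0,1]$, let $P^{(m)}$ be the law of the average of $m$ conditionally independent Bernoulli$(\theta)$ variables, where $\theta\sim P$. The map $P\mapsto P^{(m)}$ extends linearly to signed measures. Define a law $\hat P^{(m)}_{\mathbf z}$ on the grid $\{0,1/m,\dots,1\}$ by

$$
\sum_{l=0}^m\hat P^{(m)}_{\mathbf z}(\{l/m\})\,t^l=\frac1{n_m}\sum_{i=1}^{n_m}\prod_{j=1}^m\Big(1+(t-1)\,\mathbf z^\top\mathbf Y^{(i,j)}\Big).\tag{3}
$$

For $m=2$, the coefficient of $t^2$ is the cross-product estimator of Wang et al. (2023).

For two families $P=(P^{(m)})_m$ and $Q=(Q^{(m)})_m$ of laws on these grids, define

$$
d(P,Q)^2=\max_{m;\,I_1,\dots,I_\ell}\ \frac{N}{m\,((K\wedge m)+\ell)}\sum_{j=1}^\ell\Big(\sqrt{P^{(m)}(I_j)}-\sqrt{Q^{(m)}(I_j)}\Big)^2.\tag{4}
$$

The maximum runs over the levels $m$ and all collections of $\ell\ge1$ disjoint nonempty intervals of the $m$th grid. The function $d$ satisfies the triangle inequality. The next result, proved in Section A.2, controls all portfolios together.

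**Proposition 2** The estimator $\hat P^{(m)}_{\mathbf z}$ is unbiased for $P^{(m)}_{\mathbf z}$. With probability at least $1-1/N$,
$$\sup_{\mathbf z\in\Delta}d(\hat P_{\mathbf z},P_{\mathbf z})\le C\Lambda.$$

Let $Q_{\mathbf z}$ be a law on $[0,1]$ that minimizes $d(\hat P_{\mathbf z},\cdot)$ to within $1$. The method returns a solution, accurate to within $b/\sqrt N$, of the sample-based problem

$$
\inf_{\mathbf z\in\mathscr Z}\rho(Q_{\mathbf z}).\tag{5}
$$

Both minimizations are carried out over fixed countable dense sets, which makes the output measurable.

### 3.2 Minimax Analysis

The following deterministic inequality converts statistical distance into a difference of risks. Its proof is given in Section A.3.

**Proposition 3** Under Assumption 1, if $P$ and $Q$ are laws on $[0,1]$ with $d(P,Q)\le\delta$ for some $\delta\ge1$, then
$$|\rho(P)-\rho(Q)|\le C\delta\Lambda^4\Psi_5 .$$

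Combining the two propositions gives the upper bound; see Section A.4.

**Theorem 1** Let $\mathbf Y\in[0,b]^K$. With probability at least $1-1/N$, simultaneously for every $\mathbf z\in\Delta$ and every $\rho$ satisfying Assumption 1,

$$
|\rho(Q_{\mathbf z})-\rho(P_{\mathbf z})|\le C\Lambda^5\Psi_{5b}.
$$

Moreover, $\mathrm{Reg}^{\rm st}_b(\mathscr Z)\le C\Lambda^5\Psi_{5b}$ for every such $\rho$ and every compact $\mathscr Z\subseteq\Delta$.

The lower bounds, proved in Section A.5, hold for each criterion separately. They therefore apply to procedures designed for that criterion alone.

**Theorem 2** Let $\rho$ satisfy Assumption 1.

(a) For all $N,K\ge2$, $\ \sup_{\mathscr Z}\mathrm{Reg}^{\rm st}_b(\mathscr Z)\ge c\,\Psi_{b/9}$.

(b) If $K\ge N$, then $\sup_{\mathscr Z}\mathrm{Reg}^{\rm ad}_b(\mathscr Z)\ge c\,\Psi_{b/9}$.

(c) If $\rho$ is positively homogeneous or $K\ge\sqrt N$, then $\mathrm{Reg}^{\rm st}_b(\Delta)\ge c\,\Psi_{b/45}$.

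Parts (a) and (b) take the worst compact feasible set, which need not be convex. Part (c) shows that the ordinary no-short-sale constraint is already a worst case for static procedures, both for every coherent risk measure and, when there are many securities, for every criterion.

## 4 IMPLEMENTATION ISSUES

Short sales can be included. A position with $\|\mathbf z\|_1\le B$ is a convex combination of the $2K$ securities $\pm BY_k$, so Theorem 1 applies with $2K$ securities and payoff range $2Bb$. A risk-free asset is a constant coordinate of $\mathbf Y$.

Evaluating (3) requires only polynomial multiplication, and fitting $Q_{\mathbf z}$ is a convex problem because $d^2$ is convex in each argument. The objective in (5), however, need not be convex in $\mathbf z$, and we make no claim about the time needed to minimize it. We have not optimized the power of $\Lambda$.

Boundedness excludes uncapped calls unless they are truncated. For MV itself, the method of Wang et al. (2023) is simpler and needs only fourth moments. Finally, the lower bounds are worst-case over models. They do not prevent regression methods from benefiting when the pricing functions are known to be smooth.

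## 5 EXAMPLES

Table 1 evaluates (2). In each row, multiplying $b$ by a constant changes $\Psi_b$ by at most a constant factor. Each entry is therefore the minimax rate up to a factor of order $\Lambda^5$, in the settings of Theorem 2.

Table 1: Rates for $b=1$, with $K'=\min\{K,\sqrt N\}$. $\mathrm{CVaR}_\alpha$ averages the worst fraction $\alpha\le1/2$ of losses.

| Criterion $\rho(L)$ | $\pi_1(r,p)$ | Order of $\Psi_1$ |
|---|---|---|
| $\mathrm EL+\frac\gamma2\mathrm{Var}(L)$ | $\gamma pr^2/2$ | $(1+\gamma)N^{-1/2}$ |
| $\mathrm EL+\mathrm E\lvert L-\mathrm EL\rvert^q$, $1\le q\le2$ | $pr^q$ | $(K')^{1-q/2}N^{-1/2}$ |
| $\mathrm EL+\lVert L-\mathrm EL\rVert_q$, $1\le q\le2$ | $rp^{1/q}$ | $(K'/N)^{1/2}$ |
| $\mathrm EL+\lVert L-\mathrm EL\rVert_q$, $2\le q\le4$ | $rp^{1/q}$ | $(K')^{2/q-1/2}N^{-1/q}$ |
| $\mathrm EL+\lVert L-\mathrm EL\rVert_q$, $q\ge4$ | $rp^{1/q}$ | $N^{-1/q}$ |
| $\mathrm{CVaR}_\alpha(L)$ | $r\min\{1,p/(2\alpha)\}$ | $\min\{1,(K/(\alpha N))^{1/2},(\alpha N)^{-1/4}\}$ |

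The premia in the first two rows follow from
$$\tfrac12(|y+r|^q+|y-r|^q)\le(y^2+r^2)^{q/2}\le|y|^q+r^q,$$
with equality at $y=0$. For these rows the supremum in (2) is attained at $p=1$ and $r=(K')^{-1/2}$. The other rows follow from Proposition 1(b), with maximizers $p=1$, $(K')^2/N$, $1/N$ and $2\alpha$, respectively.

The table shows that replacing variance by standard deviation introduces polynomial dependence on $K$. For $L^q$ deviations this dependence weakens beyond $q=2$ and disappears at $q=4$.

For positively homogeneous criteria, we also have adaptive lower bounds on the simplex for every $K$. They are proved in Section A.6.

**Proposition 4** Let $\rho$ be positively homogeneous and satisfy Assumption 1.

(a) $\mathrm{Reg}^{\rm ad}_b(\Delta)\ge cb\,\chi(1)\min\{\sqrt{K/N},N^{-1/4}\}$, and $\chi(1)>0$ unless $\rho$ is the mean.

(b) If $\rho=\mathrm{CVaR}_\alpha$ with $0<\alpha\le1/2$, then $\mathrm{Reg}^{\rm ad}_b(\Delta)\ge c\,\Psi_b$.

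Thus, for $b=1$ and small $\varepsilon$, finding a long-only portfolio with CVaR regret $\varepsilon$ takes $\min\{K,\varepsilon^{-2}\}/(\alpha\varepsilon^2)$ inner samples up to logarithms. Sequential screening of tail scenarios cannot improve this worst-case order.

## 6 CONCLUSIONS

For bounded payoffs and criteria satisfying Assumption 1, we have expressed the worst-case simulation cost of portfolio optimization through the premium for a coin flip. The bounds match up to logarithms and a constant factor in the payoff range, for static sampling at every $K$ and for adaptive sampling when $K\ge N$. Three questions remain for general criteria: the adaptive rate when $K<N$, the rate over convex feasible sets when $K<\sqrt N$, and whether the upper bound can be attained in polynomial time.

## A APPENDIX

Replacing $\rho$ by $\rho(b\,\cdot)/b$ preserves Assumption 1. It therefore suffices to prove each statement at one convenient value of $b$.

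### A.1 Proof of Proposition 1

(a) Let $b=1$. If $pr^4\le1/N$ and $K\ge\sqrt N$, then $pr^2\le N^{-1/2}\le K/N$. Hence $\omega_1(r,p)=1$, which gives $\Phi_1\le\Psi_1$.

For the other inequality, fix $(r,p)$ and a pair $(L,A)$ admissible for $\pi_1(r,p)$. The function

$$
h(t)=\rho(L+t\xi\mathbb 1_A)-\rho(L)\tag{6}
$$

is convex and even with $h(0)=0$, so it is nondecreasing on $[0,\infty)$.

For an integer $k\ge1$, run an independent simple random walk with step $2r/k$. Stop it when it reaches $\pm2r$ or has made $k^2$ steps, and let $S$ be its final position. Let $q$ be the probability that $|S|=2r$. Then $\mathrm ES^2\ge4r^2q$. Also, $\mathrm ES^2$ equals $(2r/k)^2$ times the expected number of steps, so $\mathrm ES^2\ge4r^2(1-q)$. It follows that $\mathrm E|S|\ge\mathrm ES^2/(2r)\ge r$.

By the symmetry of $S$ and conditional Jensen, $h(r)\le\rho(L+S\mathbb 1_A)-\rho(L)$. Each step of the walk adds a coin flip, on a subset of $A$, to a variable with values in $[-2,3]$. Therefore $\pi_1(r,p)\le k^2\pi_5(2r/k,p)$.

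Write $\omega=\omega_1(r,p)$, and choose $k=\lceil7\omega^{-1/2}\rceil$ and $r'=32r/k\le5r\sqrt\omega$. Then

$$
\omega\,\pi_1(r,p)\le64\,\pi_5(r'/16,p),\qquad r'\le5,\qquad p\,(r'/5)^4\le1/N.\tag{7}
$$

This gives $\Psi_1\le64\Phi_5$.

(b) A convex, positively homogeneous functional is subadditive. Hence $h(r)\le r\rho(\xi\mathbb 1_A)$, with equality when $L=0$. The variable $\xi\mathbb 1_A$ increases in convex order with $\Pr(A)$, so $\pi_1(r,p)=r\chi(p)$. Finally,
$$\sup_{r\le1}r\,\omega_1(r,p)=\min\{1,\sqrt{K/(Np)},(Np)^{-1/4}\}.\qquad∎$$

### A.2 Proof of Proposition 2

Given the scenario, the factors in (3) are independent with mean $1+(t-1)L_{\mathbf z}$. This proves unbiasedness.

Fix $m$, write $n=n_m$, and fix disjoint intervals $I_1,\dots,I_\ell$. Let $\mathcal H$ denote the sum of squares in (4), viewed as a function of two laws on the grid. It is jointly convex. For $\mathbf k\in\{1,\dots,K\}^m$, define $\hat P_{\mathbf k}$ by (3) with $Y^{(i,j)}_{k_j}$ in place of $\mathbf z^\top\mathbf Y^{(i,j)}$, and put $P_{\mathbf k}=\mathrm E\hat P_{\mathbf k}$.

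Given the data, draw independent Bernoulli variables with means $Y^{(i,j)}_{k_j}$ and average them over $j$. Unconditionally, the $n$ averages are i.i.d. with law $P_{\mathbf k}$. Their empirical law $\tilde P$ has conditional expectation $\hat P_{\mathbf k}$.

Consider the partition formed by $I_1,\dots,I_\ell$ and the rest of the grid. The quantity $\mathcal H(\tilde P,P_{\mathbf k})$ is at most the Kullback–Leibler divergence $\mathrm{KL}$ of $\tilde P$ from $P_{\mathbf k}$ on this partition. There are at most $(n+1)^\ell$ possible count vectors, and each has probability at most $e^{-n\mathrm{KL}}$ (Cover and Thomas 2006, Section 11.1). By Jensen's inequality,

$$
\mathrm E\exp\{n\mathcal H(\hat P_{\mathbf k},P_{\mathbf k})\}\le(n+1)^\ell.\tag{8}
$$

The law $P_{\mathbf k}$ is unchanged by permutations of $\mathbf k$. By convexity, (8) still holds when $\hat P_{\mathbf k}$ is replaced by its average over the permutation class of $\mathbf k$. There are $\binom{m+K-1}{m}\le(NK)^{K\wedge m}$ classes and at most $(m+1)^{2\ell}$ collections of $\ell$ intervals. Apply Markov's inequality and a union bound over classes, collections and levels. With probability at least $1-1/N$, all class averages satisfy

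$$
\mathcal H\le5\Lambda\,((K\wedge m)+\ell)/n_m .
$$

Expanding (3) gives $\hat P^{(m)}_{\mathbf z}=\sum_{\mathbf k}z_{k_1}\cdots z_{k_m}\hat P_{\mathbf k}$, and the same identity holds without hats. The weights sum to one and are constant on classes. Joint convexity therefore extends the bound to every $\mathbf z\in\Delta$. Thus $d(\hat P_{\mathbf z},P_{\mathbf z})^2\le5\Lambda N/M\le C\Lambda^2$. ∎

### A.3 Proof of Proposition 3

Put $\rho_0(L)=\rho(L)-\mathrm EL$. For $0<u<1$, write $\bar u=\min\{u,1-u\}$ and

$$
T_L(u)=\int_u^1F_L^{-1}(v)\,dv-(1-u)\mathrm EL .
$$

We use three standard facts (Rockafellar and Uryasev 2000; Shaked and Shanthikumar 2007, Section 3.A).

- $T_L(u)=\min_t\mathrm E[(L-t)^+-(1-u)(L-t)]$, and $t=F_L^{-1}(u)$ attains the minimum.
- $T_L(u)\ge\mathrm E[(L-\mathrm EL)\mathbb 1_E]$ for every event $E$ of probability $1-u$.
- $T_L\le T_{L'}$ on $(0,1)$ if and only if $L-\mathrm EL\le_{cx}L'-\mathrm EL'$.

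Fix a law $R$ on $[0,1]$ with quantile function $a$, and let $L=a(U)$ with $U$ uniform and independent of $\xi$. For $0<\sigma\le1$ and a Borel set $A\subseteq(0,1)$ of measure $|A|$, define

$$
\Gamma_{\sigma,A}=T_{L+5\sigma\xi\mathbb 1\{U\in A\}}-T_L\ge0 .
$$

For finitely many weights $w_i\ge0$ with $\sum_iw_i\le1$, and any law $R'$ on $[0,1]$,

$$
T_{R'}-T_R\le\sum_iw_i\Gamma_{\sigma_i,A_i}\quad\Longrightarrow\quad\rho_0(R')-\rho_0(R)\le\sum_iw_i\,\pi_5(5\sigma_i,|A_i|).\tag{9}
$$

To see this, average the quantile functions of the perturbed variables with weights $w_i$, and give the remaining weight to $a$. The resulting law has $T$-function $T_R+\sum_iw_i\Gamma_{\sigma_i,A_i}$. Now apply the third fact and the convexity of $\rho_0$. Sets of measure zero contribute nothing and are omitted.

**Lemma 1** Suppose $A$ contains sets $W_-\subseteq(0,u)$ and $W_+\subseteq(u,1)$, each of measure $q$, on which $|a-a(u)|\le4\sigma$. Then $\Gamma_{\sigma,A}(u)\ge\sigma q$.

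*Proof.* The event $\{U\in(u,1)\setminus W_+\}\cup\{U\in W_-\cup W_+,\ \xi=1\}$ has probability $1-u$. The second fact gives

$$
\Gamma_{\sigma,A}(u)\ge5\sigma q-\frac12\Big(\int_{W_+}a-\int_{W_-}a\Big)\ge\sigma q.\qquad∎
$$

In particular, for $B_p=(0,p/2)\cup(1-p/2,1)$,

$$
\Gamma_{1,B_p}(u)\ge\min\{\bar u,p/2\}.\tag{10}
$$

**Lemma 2** Let $R$ be atomless, and let $D$ be a signed measure of total mass zero with $|D|\le R$. Suppose that $\delta\ge1$ and that, for every level $m$ and all disjoint grid intervals,

$$
\sum_{j=1}^\ell\frac{D^{(m)}(I_j)^2}{R^{(m)}(I_j)}\le\frac{\delta^2m\,((K\wedge m)+\ell)}N,\tag{11}
$$

where $0/0=0$. Then there is $\eta_0\in(0,1]$, depending only on $\delta$, $N$ and $K$, such that
$$\rho_0(R+\eta D)-\rho_0(R)\le C\eta\delta\Lambda^3\Psi_5\qquad\text{for }0<\eta\le\eta_0 .$$

*Proof.* Fix $u$ and put $t=a(u)$. By the first fact, $T_{R+\eta D}(u)-T_R(u)\le\eta\,\mathcal E(u)$, where

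$$
\mathcal E(u)=\int\big[(\theta-t)^+-(1-u)(\theta-t)\big]\,D(d\theta).
$$

The integrand lies in $[0,u]$ for $\theta>t$ and in $[0,1-u]$ for $\theta\le t$. Hence

$$
\mathcal E(u)\le2u(1-u)\le2\bar u.\tag{12}
$$

We will dominate $\mathcal E$ by a combination of functions $\Gamma_{\sigma,A}$ whose sets do not depend on $u$.

*Step 1: moving the kink to the side with less mass.* Put $\sigma_m=\min\{1,\sqrt{\Lambda/m}\}$. Consider an average of $m$ bits that are either independent or sampled without replacement. By Hoeffding (1963), it differs from its mean by more than $\sigma_m$ with probability at most $2e^{-2\Lambda}\le1/N$.

Let $V_m$ be whichever of $[t-4\sigma_m,t]$ and $[t,t+4\sigma_m]$ has smaller $R$-mass, with ties broken arbitrarily. Let $\mu_m=\mu_m(u)$ be its mass and $\tau_m$ its midpoint. Then $\mu_1=\bar u$, and $\mu_m$ is nonincreasing in $m$. Define

$$
W_m(u)=(u-\mu_m,u+\mu_m),\qquad\phi_m(y)=(y-t)\mathbb 1\{y>\tau_m\}.
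$$

We call $W_m(u)$ a window. On it, $|a-t|\le4\sigma_m$. Since $R$ is atomless, $a^{-1}(V_m\cup V_{2m})$ is contained in $W_m(u)$ up to a null set.

Writing $Df$ for $\int f\,dD$, we have

$$
\begin{aligned}
\mathcal E(u)={}&\Big[D^{(1)}\phi_1-(1-u)\int\theta\,dD\Big]+\sum_{m<M}\Big[D^{(2m)}\phi_{2m}-D^{(m)}\phi_m\Big]\\
&+\Big[\int(\theta-t)^+dD-D^{(M)}\phi_M\Big].
\end{aligned}
$$

Since $\tau_1=t\pm2$, the function $\phi_1$ is either $0$ or $y-t$ on $[0,1]$. The first bracket therefore equals $\pm\bar u\int\theta\,dD$. Because $\int\theta\,dD=D^{(1)}(\{1\})$, (11) bounds it by $\bar u\delta\sqrt{2/N}$.

Let $S_m$ be the average of the first $m$ terms of an i.i.d. Bernoulli$(\theta)$ sequence. The last bracket is the $D$-integral of
$$\mathrm E\big[(S_M-t)(\mathbb 1\{\theta>t\}-\mathbb 1\{S_M>\tau_M\})\mid\theta\big].$$
When $|S_M-\theta|\le\sigma_M$, the expression inside vanishes for $\theta\notin V_M$ and has absolute value at most $5\sigma_M$ otherwise. This bracket is thus at most $5\sigma_M\mu_M+1/N\le C\Lambda\bar u/\sqrt N+1/N$.

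Given $S_{2m}=y$, the variable $S_m$ is an average of draws without replacement, with mean $y$ and a law free of $\theta$. Hence the $m$th middle bracket equals $D^{(2m)}\psi_m$, where

$$
\begin{aligned}
\psi_m(y)&=\phi_{2m}(y)-\mathrm E[\phi_m(S_m)\mid S_{2m}=y]\\
&=\mathrm E\big[(S_m-t)(\mathbb 1\{y>\tau_{2m}\}-\mathbb 1\{S_m>\tau_m\})\mid S_{2m}=y\big].
\end{aligned}
$$

Let $\mathcal J$ be the convex hull of $\tau_{2m}$, $\tau_m-\sigma_m$ and $\tau_m+\sigma_m$. Then $|\psi_m|\le1$ everywhere, and $|\psi_m|\le1/N$ outside $\mathcal J$. The $\sigma_{2m}$-neighborhood of $\mathcal J$ lies in the interval $V_m\cup V_{2m}$.

Call a grid point $y$ *live* if $R[y-\sigma_{2m},y+\sigma_{2m}]>0$. The other grid points have total $R^{(2m)}$-mass at most $1/N$. Let $\mathcal J_m(u)$ be the smallest grid interval containing the live points of $\mathcal J$; it may be empty. Then

$$
R^{(2m)}(\mathcal J_m(u))\le2\mu_m+1/N.\tag{13}
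$$

Moreover, *disjoint windows $W_m(u)$ and $W_m(u')$ give disjoint intervals $\mathcal J_m(u)$ and $\mathcal J_m(u')$.* Indeed, if the intervals meet, the larger of their left endpoints is a common live point. The preimage under $a$ of its $\sigma_{2m}$-neighborhood has positive measure and lies in both windows, up to a null set.

Define
$$e_m(u)=\max\{|D^{(2m)}(I)|:\ I\text{ a subinterval of }\mathcal J_m(u)\},$$
with $e_m(u)=0$ if $\mathcal J_m(u)$ is empty. Note that $\phi_m(y)=(y-\tau_m)^++(\tau_m-t)\mathbb 1\{y>\tau_m\}$. The conditional law of $S_m$ is stochastically increasing in $y$ and has standard deviation at most $\sigma_m$. So on $\mathcal J$, the function $\psi_m$ is a sum of four monotone functions, each bounded in absolute value by $C\sigma_m$. Summation by parts gives $|D^{(2m)}\psi_m|\le C\sigma_me_m(u)+2/N$. Altogether,

$$
\mathcal E(u)\le C\sum_{m<M}\sigma_me_m(u)+C\delta\Lambda\bar u/\sqrt N+C\Lambda/N.\tag{14}
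$$

*Step 2: large discrepancies occupy little mass.* Put $\beta_m=4\delta^2m/N$. Call $u$ *active* at level $m$ if $\mu_m(u)\ge1/N$ and $e_m(u)^2\ge6\beta_m\mu_m(u)$. If $u$ is not active, then (13) and $|D^{(2m)}|\le R^{(2m)}$ give

$$
\sigma_me_m(u)\le3/N+5\delta\sqrt{\Lambda\bar u/N}.\tag{15}
$$

If $u$ is active, then $R^{(2m)}(\mathcal J_m(u))\le3\mu_m$ and $N^{-1/2}\le e_m/(3\mu_m)\le1$.

For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge N^{-1/2}$, let $A_{m,\lambda}$ be the union of the windows $W_m(u)$ over active $u$ satisfying

$$
\lambda/2<e_m(u)/(3\mu_m(u))\le\lambda .
$$

This set is open. For each such $u$, Lemma 1 gives

$$
\sigma_me_m(u)\le3\lambda\,\Gamma_{\sigma_m,A_{m,\lambda}}(u).\tag{16}
$$

Take such points $u_1,\dots,u_\ell$ with disjoint windows. Apply (11) at level $2m$ to the disjoint intervals that attain the values $e_m(u_j)$. Using the definition of an active point, we get

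$$
\sum_j\frac{e_m(u_j)^2}{3\mu_m(u_j)}\le\beta_m(K\wedge m)+\beta_m\ell\le\beta_m(K\wedge m)+\sum_j\frac{e_m(u_j)^2}{6\mu_m(u_j)}.
$$

It follows that $\frac94\lambda^2\sum_j\mu_m(u_j)\le6\beta_m(K\wedge m)$.

Any compact subset of $A_{m,\lambda}$ is covered by finitely many of the windows. By the Vitali covering lemma, it is covered by the threefold enlargements of a disjoint subfamily, so its measure is at most $6\sum_j\mu_m(u_j)$ for that subfamily. Hence

$$
|A_{m,\lambda}|\le\frac{64\,\delta^2m\,(K\wedge m)}{N\lambda^2}.\tag{17}
$$

*Step 3: conversion to premia.* Use (14)–(16) when $\bar u\ge1/N$, and (12) otherwise. For every $u$, this gives

$$
\mathcal E(u)\le C\sum_{m,\lambda}\lambda\,\Gamma_{\sigma_m,A_{m,\lambda}}(u)+C\delta\Lambda^{3/2}\min\{\bar u,\sqrt{\bar u/N}\}.
$$

Let $p$ be the smallest member of $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{2\bar u,1/N\}$. By (10), the minimum above is at most $2(Np)^{-1/2}\Gamma_{1,B_p}(u)$. Summing over all dyadic $p\in[1/N,1]$ yields

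$$
\mathcal E\le C\sum_{m,\lambda}\lambda\,\Gamma_{\sigma_m,A_{m,\lambda}}+C\delta\Lambda^{3/2}\sum_p(Np)^{-1/2}\,\Gamma_{1,B_p}\qquad\text{on }(0,1).
$$

The sum of the coefficients depends only on $\delta$, $N$ and $K$. Choose $\eta_0\le1$ no larger than its reciprocal. For $\eta\le\eta_0$, (9) gives

$$
\rho_0(R+\eta D)-\rho_0(R)\le C\eta\sum_{m,\lambda}\lambda\,\pi_5(5\sigma_m,|A_{m,\lambda}|)+C\eta\delta\Lambda^{3/2}\sum_p\frac{\pi_5(5,p)}{\sqrt{Np}}.
$$

We have $\sigma_m^2\le\Lambda/m$ and $K\wedge\sigma_m^{-2}\ge(K\wedge m)/\Lambda$. With (17), these imply $\omega_5(5\sigma_m,|A_{m,\lambda}|)\ge\lambda/(8\delta\Lambda)$. Each of the at most $C\Lambda^2$ terms in the first sum is therefore at most $8\delta\Lambda\Psi_5$. Since $\omega_5(5,p)=(Np)^{-1/2}$, each of the at most $C\Lambda$ terms in the second sum is at most $\Psi_5$. ∎

We now prove the proposition. We may assume that $P$ and $Q$ are atomless. Indeed, replace a draw $\theta$ from either law by $(1-\epsilon)\theta+\epsilon U$, with $U$ independent and uniform. Both $\rho$ and $d$ converge as $\epsilon\downarrow0$, so the atomless case with $2\delta$ implies the general case.

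By (4) with $m=1$, the means of $P$ and $Q$ differ by at most $C\delta/\sqrt N$. By symmetry, it remains to bound $\rho_0(Q)-\rho_0(P)$ from above.

For $0<s<1$, put $R_s=(1-s)P+sQ$ and $D=s(1-s)(Q-P)$. Then $|D|\le s(1-s)(P+Q)\le R_s$. The inequality $(y-y')^2\le2(y+y')(\sqrt y-\sqrt{y'})^2$ shows that (11) holds with $R=R_s$. Lemma 2 now gives

$$
\rho_0(R_{s'})-\rho_0(R_s)\le C\delta\Lambda^3\Psi_5\,\frac{s'-s}{s(1-s)}\qquad\text{whenever }0<s'-s\le\eta_0s(1-s).
$$

Sum this over a fine partition of $[1/(2N),1-1/(2N)]$. The integral of $1/(s(1-s))$ over this interval is at most $C\Lambda$, so the total increase is at most $C\delta\Lambda^4\Psi_5$.

Each of the two remaining pieces of the path joins laws $R$ and $R'$ at total variation distance at most $1/(2N)$. The first fact gives $T_{R'}-T_R\le1/(2N)$, because its integrand lies in $[0,1]$. Also, $T_R\ge0$ and $T_{R'}(u)\le u(1-u)$. By (10), $T_{R'}-T_R\le\Gamma_{1,B_{1/N}}$. By (9), each piece adds at most $\pi_5(5,1/N)\le\Psi_5$. ∎

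### A.4 Proof of Theorem 1

Let $b=1$. On the event in Proposition 2, which does not involve $\rho$, every $\mathbf z$ satisfies
$$d(Q_{\mathbf z},P_{\mathbf z})\le2d(\hat P_{\mathbf z},P_{\mathbf z})+1\le C\Lambda .$$
Proposition 3 gives the first assertion. Since $\mathbf z\mapsto\rho(P_{\mathbf z})$ is continuous, the regret of (5) on this event is at most $C\Lambda^5\Psi_5$. The complementary event has probability at most $1/N$. On it, (1) bounds the regret by $1+\pi_1(1,1)\le\sqrt N\,\Psi_1$. ∎

### A.5 Proof of Theorem 2

We prove lower bounds of order $\Psi_1$ for payoff range $9$, or $45$ in part (c). The two terms of $\Psi_1$ can be treated separately. When a construction has fewer than $K$ securities, we add duplicates. We use the chain rule for Kullback–Leibler divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the testing methods of Le Cam and Assouad (Tsybakov 2009, Chapter 2).

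*The term $N^{-1/2}$.* Let $X$ be constant. Let one security have loss $1/2$, and let another have a Bernoulli loss with mean $1/2\pm c/\sqrt N$. For small $c$, the two experiments are within total variation distance $1/2$. On $\Delta$, the regret equals $c/\sqrt N$ times the weight placed on the worse security. Every procedure therefore has expected regret at least $c/(4\sqrt N)$ in one of the two models.

*The basic model.* Fix $r,p\in(0,1]$ and a pair $(L,A)$ admissible for $\pi_1(r,p)$. Let $h$ be as in (6), and write $\omega=\omega_1(r,p)$. Let $s$ be the largest power of two not exceeding $\min\{K/2,r^{-2}\}$, so that $s\ge\min\{K,r^{-2}\}/4$. Let $\mathbf H$ be an $s\times s$ Hadamard matrix.

The scenario is $X=(L,\mathbb 1_A,\xi,J)$, where $J$ is independent and uniform on $\{1,\dots,s\}$. The unknown parameter is $\mathbf v\in\{\pm1\}^s$. Given $X$, an inner sample draws $Z\in\{\pm2\}$ with mean $wrv_J$, where $w\in(0,1]$ is chosen below. The $2s$ securities have losses

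$$
Y_{k,\pm}=L+\xi\mathbb 1_A\big(\pm2r\sqrt s\,H_{Jk}-Z\big)\in[-4,5].\tag{18}
$$

A portfolio $\mathbf z=(\mathbf z_+,\mathbf z_-)$ has horizon loss $L+r\xi\mathbb 1_A(x_J-wv_J)$, where $\mathbf x=2\sqrt s\,\mathbf H(\mathbf z_+-\mathbf z_-)$ is its *exposure*. Every $\mathbf x\in[-2,2]^s$ is the exposure of some portfolio, because
$$\|\mathbf H^\top\mathbf x/(2s^{3/2})\|_1\le\|\mathbf x\|_2/(2\sqrt s)\le1 .$$
By the symmetry of $\xi$ and conditional Jensen,

$$
\rho(L_{\mathbf z})\ge\rho(L)+h\Big(\frac rs\sum_j|x_j-wv_j|\Big),\tag{19}
$$

with equality when all the $|x_j-wv_j|$ are equal.

Let $f$ be the fraction of indices $j$ for which the returned exposure has $x_jv_j\le0$. Flipping $v_j$ affects only inner samples taken on $A\cap\{J=j\}$, and each such sample contributes divergence at most $\frac43w^2r^2$. A static procedure takes at most $Np$ samples on $A$ in expectation. Choose

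$$
w=\tfrac12\min\{1,\sqrt{s/(Npr^2)}\}\ge\omega/4 .
$$

The divergence caused by flipping $v_j$, averaged over $j$ and $\mathbf v$, is then at most $1/3$. The corresponding average total variation distance is below $1/2$. Hence $\mathrm Ef\ge1/4$ when $\mathbf v$ is uniform. The same argument covers adaptive procedures if $Np$ is replaced by $N$, and then $w\ge\omega_1(r,1)/4$.

*Part (a).* Let $\mathscr Z$ contain one portfolio for each exposure in $\{\pm2\}^s$. Compare the returned portfolio with the one of exposure $2\mathbf v$. By (19), the regret is at least

$$
h\big(r(2-w+2wf)\big)-h\big(r(2-w)\big)\ge2wf\,h(r).\tag{20}
$$

Here we used $2-w\ge1$ and the fact that slopes of $h$ beyond $r$ are at least $h(r)/r$. The expected regret is at least $\omega h(r)/8$. Taking suprema over $(L,A)$, $r$ and $p$ proves (a).

*Part (c).* On $\Delta$, the exposure $w\mathbf v$ is feasible and has risk $\rho(L)$. By (19), the regret is at least $h(rwf)$. Jensen's inequality gives

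$$
\mathrm{Reg}^{\rm st}_9(\Delta)\ge\pi_1(r\omega/16,p).\tag{21}
$$

For positively homogeneous $\rho$, the right side equals $\omega\pi_1(r,p)/16$, as required. If $K\ge\sqrt N$, take $r'$ from (7), for which $\omega_5(r',p)=1$. Applying (21) at scale $5$ gives
$$\mathrm{Reg}^{\rm st}_{45}(\Delta)\ge\pi_5(r'/16,p)\ge\omega\pi_1(r,p)/64 .$$

*Part (b).* If $p>1/2$ or $N\le K<4$, then $\omega_1(r,1)\ge\omega/2$, and the adaptive version of the argument for (a) suffices. Otherwise, we must stop the procedure from concentrating its samples on $A$. We do so by hiding one well-hedged group of securities among many groups.

Redefine $s$ as the largest power of two not exceeding $\min\{K/4,r^{-2}\}$, and put $G=\lfloor\min\{1/p,K/(2s)\}\rfloor\ge2$. Then $sG\ge\frac18\min\{K,1/(pr^2)\}$. Since $K\ge N$,

$$
sG/(Nr^2)\ge\omega^2/8.\tag{22}
$$

Take copies $(L_g,A_g)$ of $(L,A)$, for $g=1,\dots,G$, with disjoint events $A_g$. The scenario consists of these copies together with $\xi$ and $J$. Group $g$ has the $2s$ securities (18) built from $(L_g,A_g)$. On $A_g$, the variable $Z$ has mean $wrv^g_J$, where $\mathbf v^g\in\{\pm1\}^s$ and $w=\omega/2000$.

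We next use the Gilbert–Varshamov construction, identifying $\{\pm1\}^s$ with $\mathbb F_2^s$. A Hamming ball of radius $s/10$ has at most $2^{0.47s}<2^{s/2}$ points. Greedy selection therefore gives a linear code of dimension $\lceil s/2\rceil$ whose nonzero words have weight greater than $s/10$. Let $\mathcal C$ be its dual. Any set of at most $s/10$ coordinates is uniformly distributed under the uniform law on $\mathcal C$, or on any coset of $\mathcal C$. Since $|\mathcal C|\le2^{s/2}$, the same volume bound gives a coset $\mathcal C'$ at distance greater than $s/10$ from $\mathcal C$.

Let $\mathscr Z$ contain, for each group and each exposure in $2\mathcal C$, one portfolio invested in that group alone. Under the prior $\Pr_0$, the vectors $\mathbf v^1,\dots,\mathbf v^G$ are independent and uniform on $\mathcal C'$. The prior $\Pr_g$ differs only in that $\mathbf v^g$ is uniform on $\mathcal C$. Under $\Pr_g$, the exposure $2\mathbf v^g$ is feasible in group $g$, while every feasible portfolio in another group has $f>1/10$. By (20), choosing another group costs at least $wh(r)/5$.

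To bound the chance of finding group $g$, we generate the samples while looking up few of the bits $v^g_j$. For each $(g,j)$, consider the i.i.d. sequence of values of $Z$ used on $A_g\cap\{J=j\}$. Put $n_0=\lfloor80N/(sG)\rfloor$. By (22), the two possible laws of its first $n_0$ terms are at total variation distance

$$
\kappa\le wr\sqrt{2n_0/3}\le1/80 .
$$

They can thus be written as $(1-\kappa)\nu+\kappa\nu_\pm$, where $\nu$ does not depend on the bit. We generate these terms by looking up $v^g_j$ only with probability $\kappa$. We also look up the bit if the procedure requests more than $n_0$ terms of the sequence. For any values of the bits, the expected number of lookups is at most
$$\kappa sG+N/(n_0+1)\le sG/40 .$$

Let $E_g$ be the event that more than $s/10$ bits of group $g$ are looked up. Then $\sum_g\Pr_0(E_g)\le G/4$. By the uniformity property of $\mathcal C$ and $\mathcal C'$, the run has the same law under $\Pr_g$ and $\Pr_0$ until the lookup that triggers $E_g$. If $\hat g$ is the chosen group, it follows that

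$$
\frac1G\sum_g\Pr\nolimits_g(\hat g=g)\le\frac1G\sum_g\big[\Pr\nolimits_0(\hat g=g)+\Pr\nolimits_0(E_g)\big]\le\frac1G+\frac14\le\frac34 .
$$

Some model therefore has expected regret at least $wh(r)/20$. Taking suprema proves (b). ∎

### A.6 Proof of Proposition 4

(a) For $p=1$, the proof of (21) applies unchanged to adaptive procedures. Maximize over $r$ as in Proposition 1(b) and rescale. If $\chi(1)=0$, then (1) gives $\rho(L)=\mathrm EL$ for all $L$.

(b) Let $r=\frac1{60}\min\{1,\sqrt{K/(\alpha N)},(\alpha N)^{-1/4}\}$. Choose $s$ and $\mathbf H$ as in the basic model, so that $\alpha Nr^2/s\le1/900$. Put $G=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$.

Let $X=(J,I,\xi)$ be uniform on $\{1,\dots,s\}\times\{1,\dots,G\}\times\{\pm1\}$. Each row $j$ has a hidden cell $(i_j,v_j)$, chosen uniformly and independently. Given $X$, let $Z\in\{\pm2\}$ have mean $2r\mathbb 1\{(I,\xi)=(i_J,v_J)\}$, and put
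$$Y_{k,\pm}=\pm2r\sqrt s\,\xi H_{Jk}+Z\in[-4,4].$$
A portfolio with exposure $\mathbf x$ has horizon loss $r\xi x_J+2r\mathbb 1\{(I,\xi)=(i_J,v_J)\}$.

The exposure $-\mathbf v$ has loss at most $r$ in every scenario. For any exposure, selecting the worst cell of each row gives an event of probability $1/(2G)\ge\alpha$. Its CVaR is therefore at least

$$
\frac rs\sum_j\max\{2+v_jx_j,\,-v_jx_j\}\ge r+\frac rs\,\#\{j:v_jx_j\ge0\}.
$$

Fix $j$ and the hidden cells of the other rows. Stop the procedure just before it would exceed $8N/s$ samples in row $j$. Compare the stopped experiment with the one in which row $j$ has no hidden cell. The divergence of the latter from the former, averaged over the $2G$ possible cells, is at most

$$
\frac43r^2\cdot\frac{8N}{2Gs}\le\frac1{32}.
$$

The average total variation distance is thus at most $1/8$. So the probability that the procedure finishes without being stopped and returns $v_jx_j<0$ is at most $5/8$.

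In any run, at most $s/8$ rows receive more than $8N/s$ samples. The expected fraction of rows with $v_jx_j\ge0$ is therefore at least $1/4$, and the expected regret is at least $r/4$. By Table 1 and positive homogeneity, this proves the claim. ∎
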